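# A Short Proof of Bayesian Social Learning from Consumer Reviews

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ifrach, Maglaras, and Scarsini (2013) showed that Bayesian consumers who read the reviews of earlier buyers eventually learn the quality of a product. We give a short, elementary proof. A weighted count of positive reviews yields a guess of the quality, and the posterior is at least as accurate as this guess in mean square. One telescoping sum then gives almost sure learning, whether consumers see the ordered reviews or only their numbers. The proof uses no martingale convergence theorem, likelihood ratio estimate, or entropy inequality. It covers equilibrium dynamic prices without assuming that they are bounded. We also obtain a two-line proof that the seller benefits from social learning.

## 1 Introduction

A product review reflects the taste of its author as well as the quality of the product. Moreover, who buys depends on the price and on earlier reviews. Reviews are therefore neither independent nor identically distributed, and it is not obvious that they reveal the quality in the long run.

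The central result of Ifrach, Maglaras, and Scarsini (2013), henceforth IMS, is that they do. In every equilibrium of a market with a monopolist and heterogeneous Bayesian consumers, beliefs converge almost surely to the truth (IMS, Proposition 3.4). A separate and longer argument gives the same conclusion, for a range of static prices, when consumers see only the numbers of likes and dislikes (IMS, Proposition 6.2).

We derive both results from one inequality, Lemma 3.3. Consider an observer who compares the likes with a benchmark lying between their probabilities under the two qualities. He guesses that the quality is high when the likes are ahead. His errors are easy to bound, and a conditional expectation has no larger mean squared error than any guess based on the same information. The weighted squared errors of the posterior are therefore summable.

Our first application is Theorem 3.5, the learning theorem for ordered reviews. It requires that the seller not price the informative buyers out of the market. IMS show that the equilibrium probability of a sale is positive, and then treat the price as fixed when they bound the drift of beliefs. Proposition 4.2 supplies the lower bound needed when the price varies. Along the way, Theorem 4.1 shows that the seller gains from social learning (IMS, Theorem 5.3).

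Our second application, Proposition 5.1, is the learning theorem for unordered reviews. Its proof takes a few lines. It replaces the total positivity, reordering, and stochastic domination arguments of IMS, and it does not need the monotone likelihood ratio property used in them.

The study of social learning goes back to Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992). The standard proof of learning, as in Smith and Sørensen (2000), obtains a limit belief from the martingale convergence theorem and then excludes incorrect limits. IMS do the latter through an entropy inequality. Ifrach, Maglaras, Scarsini, and Zseleva (2019), the published version of IMS, prove learning when prices are not prohibitive. Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022) treat full histories by a martingale argument, and summary statistics separately, under a separation condition of the same kind as our (5.1). The closest direct proof is that of Boursier, Perchet, and Scarsini (2020, Theorem 3.1). They apply the Azuma–Hoeffding and Pinsker inequalities to the log-likelihood ratio and then optimize a threshold. This requires the ordered history, bounded log-likelihood increments, and uniformly informative reviews. Lemma 3.3 requires none of these, and its proof uses only the least squares property and the inequality $e^{-x}\le 1-x+x^2$.

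The ingredients are classical, and our contribution is the proof assembled from them. That good estimators or tests force posterior consistency is due to Doob (1949) and Schwartz (1965). The exponential moment step is that of Hoeffding (1963) and Azuma (1967). For ordered histories, Lemma 3.3 is, up to the constant, the bound of Solomonoff (1978) on total squared prediction error, which is usually proved by entropy. Comparing a Bayesian with a simpler decision rule is also familiar in social learning; see Boursier et al. (2020, Section 4) and Zhao (2026). The link between convexity of revenue and the seller's gain from learning appears in Bose, Orosel, Ottaviani, and Vesterlund (2006).

Section 2 recalls the model and Section 3 presents the learning theorem. Section 4 deals with the seller and Section 5 with unordered reviews. All proofs are in Appendix A, and none relies on a result from the papers above.

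### Notation

We write $F_X$ for the common distribution function of an i.i.d. sequence $\{X_t\}$, and $\bar F_X=1-F_X$. The indicator of an event $A$ is $\mathbb 1_{\{A\}}$, and $x^+=\max(x,0)$.

## 2 The model

The model is that of IMS. A product has quality $Q\in\{L,H\}$, where $L<H$ and $\mathsf P(Q=H)=\pi_0\in(0,1)$. Neither the seller nor the consumers know $Q$. Consumer $t=1,2,\dots$ privately knows his type $\Theta_t$ and is offered a price $p_t\ge0$. If he declines ($B_t=0$), he gets zero. If he buys ($B_t=1$), he gets

$$V_t=\Theta_t+Q+\varepsilon_t-p_t .$$

The sequences $\{\Theta_t\}$ and $\{\varepsilon_t\}$ are i.i.d. with continuous distribution functions, and are independent of each other and of $Q$. The disturbances $\varepsilon_t$ have mean zero.

A buyer's review $R_t$ is a *like* if $V_t\ge0$ and a *dislike* otherwise. A consumer who does not buy leaves an unobserved *blank* review. The history $h_t$ lists, in order and without dates, the prices paid and the reviews written by the buyers among the first $t$ consumers.

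**Strategies.** A pricing policy $\phi$ sets $p_t=\phi(h_{t-1})$, so the price carries no additional information about $Q$. Define

$$\pi_t:=\mathsf P(Q=H\mid h_t),\qquad m_t:=L+(H-L)\pi_t .$$

Consumer $t$ sees $(h_{t-1},p_t)$ and maximizes his expected payoff. Apart from ties, which have probability zero, he buys if and only if $\Theta_t+m_{t-1}\ge p_t$. Given the past, the probability of a sale under either quality is

$$d_t:=\bar F_\Theta(p_t-m_{t-1}).$$

**Equilibrium.** The seller's revenue is $\mathsf E\big[\sum_{t\ge1}\beta^{t-1}p_tB_t\big]$, where $\beta\in(0,1)$. Call a history *feasible* if it has positive probability under some policy. In a perfect Bayesian equilibrium, consumers behave as above and $\phi$ maximizes the continuation revenue after every feasible history.

Equilibrium revenue is understood to be finite. IMS leave this implicit, and their theorem is false without it (Remark A.1). Remark A.2 covers an alternative reading of their definition of equilibrium.

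## 3 Asymptotic learning

We maintain the standing assumption of IMS.

**Assumption 3.1.** (a) The support of $\varepsilon_t$ is $\mathbb R$. (b) $\bar F_\Theta(-L)>0$.

Let $\mathscr F_t$ be the $\sigma$-field generated by $R_1,\dots,R_t$, blanks included, and put

$$I:=\mathbb 1_{\{Q=H\}},\qquad Y_t:=\mathbb 1_{\{R_t\text{ is a like}\}} .$$

As IMS observe, hiding the blanks loses no information.

**Proposition 3.2.** *Under any policy, $\pi_t=\mathsf E[I\mid\mathscr F_t]=\pi(h_t)$, where the function $\pi(\cdot)$ depends neither on $t$ nor on the policy.*

The next lemma is the core of the paper. It assumes only that likes are more probable when the quality is high.

**Lemma 3.3.** *Let $c_t,\delta_t\in[0,1]$ be $\mathscr F_{t-1}$-measurable and satisfy*

$$\mathsf E[Y_t\mid\mathscr F_{t-1},Q=L]\le c_t-\delta_t,\qquad \mathsf E[Y_t\mid\mathscr F_{t-1},Q=H]\ge c_t+\delta_t. \tag{3.1}$$

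*Define $S_t:=\sum_{s=1}^t\delta_s(Y_s-c_s)$. For each $t\ge0$, let $\mathscr G_t$ be any $\sigma$-field for which $S_t$ and $\delta_{t+1}$ are measurable. Then*

$$\mathsf E\left[\sum_{t\ge0}\delta_{t+1}^2\big(\mathsf E[I\mid\mathscr G_t]-I\big)^2\right]\le4. \tag{3.2}$$

The $\sigma$-fields $\mathscr G_t$ need not be nested. If $\delta_t$ is bounded away from zero, learning is immediate, because the terms of a convergent series tend to zero. In fact it suffices that demand be bounded away from zero as long as the belief is.

**Proposition 3.4.** *Fix a policy. Suppose that for every $\eta\in(0,1)$ there is a constant $d(\eta)>0$ such that, almost surely,*

$$d_{t+1}\ge d(\eta)\quad\text{whenever }\pi_t\ge\eta. \tag{3.3}$$

*Then $\pi_t\to I$ almost surely.*

Condition (3.3) clearly holds if prices never exceed some $\bar p$ with $\bar F_\Theta(\bar p-L)>0$. Section 4 shows that it also holds in every equilibrium. This gives the main result.

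**Theorem 3.5** (IMS, Proposition 3.4)**.** *In every perfect Bayesian equilibrium, $\pi_t\to\mathbb 1_{\{Q=H\}}$ with probability* 1.

## 4 Pricing

The best revenue from a single consumer who expects quality $z$ is

$$w(z):=\sup_{p\ge0}\,p\,\bar F_\Theta(p-z).$$

The function $w$ is nondecreasing, and $w(L)>0$ by Assumption 3.1(b) and continuity of $F_\Theta$.

When expected quality moves from $m$ to $z$, the seller can keep the same buyers by moving her price from $p$ to $p+z-m$. Hence

$$w(z)\ge(p+z-m)\,\bar F_\Theta(p-m). \tag{4.1}$$

If the new price would be negative, (4.1) holds trivially. Both results of this section follow from this inequality.

**Theorem 4.1** (IMS, Theorem 5.3)**.** *Under any policy, $\mathsf E[w(m_t)]\ge w(m_0)$ for all $t$. The supremum $v^*$ of the seller's revenue over all policies is at least $w(m_0)/(1-\beta)$, her value without social learning. If myopically optimal prices exist, then, with beliefs generated by those prices,*

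$$v^*\ge\mathsf E\left[\sum_{t\ge0}\beta^t w(m_t)\right]\ge\frac{w(m_0)}{1-\beta}.$$

A seller who rarely sells cannot earn what Theorem 4.1 guarantees her. This bounds equilibrium demand from below.

**Proposition 4.2.** *In every equilibrium,*

$$d_{t+1}\ge(1-\beta)\,\frac{w(m_t)-w(L)}{H-L},$$

*and $w(z)>w(L)$ for all $z>L$.*

## 5 Unobservable review sequence

Now fix a price $p\ge0$. Consumer $t+1$ sees only the numbers $U_t$ and $D_t$ of likes and dislikes left by the first $t$ consumers. He follows the purchase rule of Section 2 with the belief

$$\hat\pi_t:=\mathsf P(Q=H\mid U_t,D_t).$$

These beliefs need not form a martingale, but Lemma 3.3 applies unchanged.

**Proposition 5.1.** *If*

$$F_\Theta(p-L)<\mathsf P(p-H\le\Theta_1+\varepsilon_1<p-L), \tag{5.1}$$

*then $\hat\pi_t\to\mathbb 1_{\{Q=H\}}$ with probability* 1. *If types are nonnegative, there is $\tilde p>L$ such that (5.1) holds for all $p<\tilde p$.*

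This contains Proposition 6.2 of IMS and gives an explicit condition on the price.

## A Proofs

### Proofs of Section 3

*Proof of Proposition 3.2.* Set $\pi(\emptyset)=\pi_0$. Recursively, let $\pi(h,p,r)$ be the Bayes update of $\pi(h)$ after a review $r$ by a consumer who holds the belief $\pi(h)$ and faces the price $p$.

Suppose that $\mathsf E[I\mid\mathscr F_t]=\pi(h_t)$, as is true for $t=0$. Conditioning on $h_t$ gives $\pi_t=\pi(h_t)$, so this is the belief of consumer $t+1$. If he buys, Bayes' rule gives $\mathsf E[I\mid\mathscr F_{t+1}]=\pi(h_{t+1})$. A blank has probability $1-d_{t+1}$ under both qualities, so it changes neither the posterior nor the history. This completes the induction. □

*Proof of Lemma 3.3.* Let $\sigma=2I-1$ and $M_t=\exp(-\sigma S_t/2)$. Then $M_{t+1}=M_te^{-X}$, where $X=\sigma\delta_{t+1}(Y_{t+1}-c_{t+1})/2$. We have $|X|\le\delta_{t+1}/2$, and (3.1) gives $\mathsf E[X\mid\mathscr F_t,Q]\ge\delta_{t+1}^2/2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

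$$\mathsf E[M_{t+1}\mid\mathscr F_t,Q]\le M_t\big(1-\delta_{t+1}^2/4\big).$$

The guess $J_t=\mathbb 1_{\{S_t>0\}}$ differs from $I$ only if $M_t\ge1$. Both $J_t$ and $\delta_{t+1}$ are $\mathscr G_t$-measurable, and conditional expectation minimizes mean squared error. Therefore

$$\mathsf E\big[\delta_{t+1}^2(\mathsf E[I\mid\mathscr G_t]-I)^2\big]\le\mathsf E\big[\delta_{t+1}^2(J_t-I)^2\big]\le\mathsf E\big[\delta_{t+1}^2M_t\big]\le4\big(\mathsf E[M_t]-\mathsf E[M_{t+1}]\big).$$

Sum over $t$, using $M_0=1$ and $M_t\ge0$. □

*Proof of Proposition 3.4.* Choose $c_t$ and $\delta_t$ so that both relations in (3.1) are equalities. Then

$$2\delta_t=\int_{p_t-m_{t-1}}^\infty g(x-p_t)\,\mathrm dF_\Theta(x),\qquad g(y):=F_\varepsilon(-L-y)-F_\varepsilon(-H-y).$$

The function $g$ is continuous, and it is positive by Assumption 3.1(a).

Fix $\eta$ and choose $A\ge -H$ with $\bar F_\Theta(A)\le d(\eta)/2$. Suppose $\pi_{t-1}\ge\eta$. The buying types $x\le A$ then have mass at least $d(\eta)/2$, and they satisfy $-H\le x-p_t\le A$. Hence $\delta_t\ge\frac14d(\eta)\min_{[-H,A]}g>0$. Lemma 3.3 with $\mathscr G_t=\mathscr F_t$ and Proposition 3.2 now give, almost surely,

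$$\sum_{t:\ \pi_t\ge\eta}(\pi_t-I)^2<\infty\quad\text{for all rational }\eta\in(0,1).$$

On $\{Q=L\}$ every term is at least $\eta^2$, so each sum has finitely many terms and $\pi_t\to0$. On $\{Q=H\}$ we get $\pi_t\to1$, unless $\inf_t\pi_t=0$. This exception has probability zero. Indeed, for any $\eta>0$, the first time $T$ at which $\pi_t<\eta$ satisfies

$$\mathsf P(Q=H,\ T<\infty)=\sum_{t\ge0}\mathsf E\big[\pi_t\mathbb 1_{\{T=t\}}\big]\le\eta. \qquad\square$$

*Proof of Theorem 3.5.* By Proposition 4.2 and monotonicity of $w$, condition (3.3) holds with

$$d(\eta)=(1-\beta)\,\frac{w\big(L+\eta(H-L)\big)-w(L)}{H-L}>0 .$$

Apply Proposition 3.4. □

### Proofs of Section 4

*Proof of Theorem 4.1.* Under any policy $\mathsf E[m_t]=\mathsf E[Q]=m_0$. By (4.1), for every $p\ge0$,

$$\mathsf E[w(m_t)]\ge\mathsf E\big[(p+m_t-m_0)\bar F_\Theta(p-m_0)\big]=p\,\bar F_\Theta(p-m_0).$$

The policy $p_{t+1}=(p+m_t-m_0)^+$ also earns at least the middle expression in period $t+1$. Taking the supremum over $p$ proves the first two claims. The third follows because the myopic policy earns $\mathsf E[w(m_t)]$ in period $t+1$. □

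*Proof of Proposition 4.2.* Equilibrium revenue is finite, so $w(m_0)<\infty$ by Theorem 4.1. By (4.1), $w(m)\le w(m_0)+|m-m_0|$, so $w$ is finite everywhere.

Restart the market at any feasible history. Let $m$ be the expected quality there, $d$ the probability of a sale, and $v$ the continuation revenue. Optimality and Theorem 4.1 give $v\ge w(m)/(1-\beta)>0$.

The price and the belief do not change until the first sale. Hence $d>0$, and the date $\tau$ of that sale is geometric with parameter $d$, independently of $Q$. Put $K=\mathsf E[\beta^{\tau-1}]$ and $N=\sum_{t\ge1}\beta^{t-1}B_t$. Then

$$0<K\le\frac d{1-\beta},\qquad \beta^{\tau-1}\le N\le\frac{\beta^{\tau-1}}{1-\beta}.$$

Given $\mathscr F_{t-1}$, the variables $B_t$ and $Q$ are independent. So (4.1) yields

$$p_td_t\le w(z)+(m_{t-1}-z)d_t=w(z)+\mathsf E[(Q-z)B_t\mid\mathscr F_{t-1}].$$

Discounting, summing, and taking expectations, we obtain

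$$w(m)\le(1-\beta)v\le w(z)+(1-\beta)\,\mathsf E[(Q-z)N]. \tag{A.1}$$

For $z\ge L$, write $Q-z=(Q-L)-(z-L)$. Use the upper bound on $N$ in the first term and the lower bound in the second:

$$w(m)-w(z)\le K\big[(m-L)-(1-\beta)(z-L)\big]. \tag{A.2}$$

Taking $z=L$ gives $w(m)-w(L)\le d(H-L)/(1-\beta)$, which is the first claim.

Now fix $z>L$. The policy that always charges zero has $d_t\ge\bar F_\Theta(-L)>0$, so Proposition 3.4 applies to it. Since $\mathsf P(Q=L)>0$, there are feasible histories with $m$ arbitrarily close to $L$. Choose one at which the right side of (A.2) is negative. Then $w(z)>w(m)\ge w(L)$. □

### Proofs of Section 5

*Proof of Proposition 5.1.* If $Q=L$, the probability of a like given the past is at most

$$a:=\mathsf P(\Theta_1+\varepsilon_1\ge p-L).$$

A consumer with $\Theta_t\ge p-L$ buys whatever his belief. So if $Q=H$, the probability of a like given the past is at least

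$$b:=\mathsf P(\Theta_1+\varepsilon_1\ge p-H)-F_\Theta(p-L).$$

Condition (5.1) says that $b>a$. Thus (3.1) holds with the constants $c=(a+b)/2$ and $\delta=(b-a)/2>0$. Since $S_t=\delta(U_t-ct)$, we may take $\mathscr G_t$ to be generated by $(U_t,D_t)$. Lemma 3.3 gives $\sum_t(\hat\pi_t-I)^2<\infty$ almost surely, and hence $\hat\pi_t\to I$.

Both sides of (5.1) are continuous in $p$, and the right side is positive by Assumption 3.1(a). If types are nonnegative, the left side vanishes for all $p\le L$. This proves the last claim. □

### Remarks on the equilibrium concept

These remarks concern the statement of Theorem 3.5 and are not used above.

**Remark A.1** (Finite revenue is necessary)**.** Take $L=0$, $H=1$, normal disturbances, and $\bar F_\Theta(x)=(1+x)^{-1/2}$ for $x\ge0$. Let the seller charge $p^{(k)}$ when there are $k$ reviews. As $p\to\infty$, we have $p\bar F_\Theta(p)\to\infty$, while the probability that a buyer dislikes the product tends to zero, uniformly in the belief and the quality. We can therefore choose $p^{(0)},p^{(1)},\dots$ successively so that this probability is at most $2^{-k-2}$ at $p^{(k)}$, and

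$$p^{(k)}\prod_{j\le k}\beta\bar F_\Theta\big(p^{(j)}\big)\ge1.$$

Each future sale then contributes at least 1 to the continuation revenue. That revenue is infinite after every history, so the policy is trivially optimal. Yet under each quality, with probability at least $1/2$, all buyers like the product. Along this one sequence of histories the belief cannot tend to both 0 and 1.

**Remark A.2** (An unconditional reading)**.** Display (2.5) of IMS is printed without conditioning on a history. Read literally, it requires the policy to maximize the expected revenue from period $k$ onward, for every $k$. Theorem 3.5 also holds under this reading.

The initial $k$ gives optimality at every history reached with positive probability, so (A.1) and (A.2) hold at those histories. It remains to exclude $w(z)=w(L)$ for some $z>L$. In that case (A.2) forces $m_t\ge y:=L+(1-\beta)(z-L)$ almost surely, and $w(y)=w(L)$. Also, (A.1) at the empty history, with $H$ in place of $z$, gives $w(H)>w(L)$. The function $w(u)=\sup_x(x+u)^+\bar F_\Theta(x)$ is convex. Hence the expected revenue in each period is at most

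$$w(L)+\big(w(H)-w(L)\big)\frac{m_0-y}{H-y}<\mathsf E[w(Q)].$$

Now take nearly optimal prices $p_L,p_H$ for the two known qualities, and charge $(p_q+m_t-q)^+$, where $q$ is the currently likelier quality. Demand is bounded away from zero, so $m_t\to Q$ by Proposition 3.4. Expected revenue per period therefore converges to a value as close to $\mathsf E[w(Q)]$ as we wish. This contradicts optimality for large $k$.
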